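# A Short Proof of the Privacy Guarantee of Local Dampening

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Differential privacy* limits what a released answer can reveal about one individual. For non-numeric queries, the *local dampening mechanism* of Farias et al. provides this guarantee with noise that adapts to local sensitivity. Their main theorem states that the mechanism is $\epsilon$-differentially private for every admissible sensitivity function. Its proof compares two piecewise linear scores through nested cases. We give a short, self-contained proof that compares the inverses of those scores instead. The inverses satisfy one linear inequality, which is checked at the integers by subtracting two sums. Evaluating it at a single point bounds the sensitivity of the score. We also give brief proofs that the shifted mechanism is private and that, for stable sensitivity functions, it is at least as accurate as the exponential mechanism.

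**Keywords** Differential Privacy · Local Sensitivity · Local Dampening · Exponential Mechanism

## 1 Introduction

*Differential privacy* [4] requires the output distribution of an algorithm to change little when one individual's data change. For a query with non-numeric outputs, the standard tool is the *exponential mechanism* [8], which favors outputs of high utility. Its noise is calibrated to the *global sensitivity* of the utility, a worst case over all databases. The *local sensitivity* [7] at the actual database can be much smaller.

Farias et al. [5] brought local sensitivity to this setting with the *local dampening mechanism*. For each database and output, the mechanism builds a scale whose consecutive marks are spaced by sensitivity bounds. It reads the utility on that scale and samples according to the reading. The difficulty in proving privacy is that both the utility and the scale depend on the database. Example 1 will serve as our running example.

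*Example 1.* Fix an output and two neighboring databases $x$ and $y$, with utilities $1$ and $-1$. Let their scales have the following marks.

| index $i$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| mark for $x$ | $-6$ | $-2$ | $0$ | $2$ | $6$ |
| mark for $y$ | $-7$ | $-3$ | $0$ | $3$ | $7$ |

Linear interpolation gives the readings $1/2$ for $x$ and $-1/3$ for $y$. They come from segments of different lengths on opposite sides of the origin. A direct proof that readings differ by at most $1$ has to go through all such configurations.

In this paper, we compare the scales themselves. In Example 1, each mark exceeds the preceding mark of the other scale by at least $2$, which is the gap between the utilities. This holds in general. Since it is a linear statement, it also holds between the marks, and the theorem follows.

Our contributions are the following:

- We prove the main theorem of [5] under its original hypothesis, from the definitions alone. The proof never locates the two utilities relative to each other, does not split on their signs, and compares no fractions (Section 3.4).
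- We derive the privacy and accuracy guarantees of the shifted mechanism from a closed form for its output distribution (Section 4).

Section 2 fixes notation, Section 3.5 discusses related work and Section 5 concludes. The main theorem is proved entirely in Section 3. The appendix contains the proofs for Section 4, on which the main theorem does not depend.

## 2 Differential Privacy

A database is a vector $x\in\mathcal D^n$. We call $x$ and $y$ *neighbors* if they differ in at most one entry. In particular, every database is its own neighbor.

**Definition 1** ($\epsilon$-Differential Privacy [4]). Let $\epsilon>0$. A randomized algorithm $\mathcal M$ with a discrete range is $\epsilon$-differentially private if
$$\Pr[\mathcal M(x)=r]\le e^{\epsilon}\Pr[\mathcal M(y)=r]$$
for all neighbors $x,y$ and all outputs $r$.

### 2.1 The Non-Numeric Setting

The task is to select an element of a finite or countable set $\mathcal R$. A *utility function* $u:\mathcal D^n\times\mathcal R\to\mathbb R$ rates each element on each database. When we sample with probability proportional to given weights, their sum is understood to be finite.

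### 2.2 Sensitivity in the Non-Numeric Setting

**Definition 2** (Element Local and Global Sensitivity [5, 8]). Let
$$LS^u(x,0,r)=\sup_{y\text{ neighbor of }x}|u(x,r)-u(y,r)|,\qquad \Delta u=\sup_{x,r}LS^u(x,0,r).$$

When $0<\Delta u<\infty$, the exponential mechanism $M_{EM}$ [8] selects $r$ with probability proportional to $\exp(\epsilon\,u(x,r)/(2\Delta u))$.

## 3 Local Dampening Mechanism

We recall the construction of [5] and then prove that it is private.

### 3.1 Sensitivity Functions

**Definition 3** (Admissibility [5]). A function $\delta:\mathcal D^n\times\{0,1,2,\dots\}\times\mathcal R\to\mathbb R$ is *admissible* if, for all neighbors $x,y$, all $r\in\mathcal R$ and all $t\ge0$:

- (A1) $\delta(x,0,r)\ge|u(x,r)-u(y,r)|$;
- (A2) $\delta(x,t+1,r)\ge\delta(y,t,r)$.

Condition (A1) says that $\delta(x,0,r)\ge LS^u(x,0,r)$. Taking $y=x$ in both conditions shows that $\delta$ is non-negative and non-decreasing in $t$.

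### 3.2 Dampening Function

**Definition 4** (Dampening Function [5]). For integers $i\ge0$, set
$$b(x,i,r)=\sum_{t=0}^{i-1}\delta(x,t,r),\qquad b(x,-i,r)=-b(x,i,r).$$
The dampened utility is
$$D_{u,\delta}(x,r)=i+\frac{u(x,r)-b(x,i,r)}{b(x,i+1,r)-b(x,i,r)},$$
where $i\in\mathbb Z$ satisfies $b(x,i,r)\le u(x,r)<b(x,i+1,r)$.

The marks $b(x,i,r)$ are non-decreasing in $i$. Unless $\delta(x,\cdot,r)$ is identically zero, they are unbounded in both directions, so exactly one such $i$ exists. If $\delta(x,\cdot,r)$ is identically zero, the definition gives no value. By (A2), the same then happens at every neighbor of $x$, so one may assign the score $0$ to all of them. We disregard this trivial case below.

### 3.3 Local Dampening Mechanism

**Definition 5** (Local Dampening Mechanism [5]). On input $x$, the mechanism $M_{LD}$ returns $r$ with probability proportional to $\exp(\epsilon\,D_{u,\delta}(x,r)/2)$.

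### 3.4 Privacy Guarantee

The following statement comprises Theorem 3 of [5] and Lemma 4 of [5], on which that theorem rests.

**Theorem 1.** *If $\delta$ is admissible, then $|D_{u,\delta}(x,r)-D_{u,\delta}(y,r)|\le1$ for all neighbors $x,y$ and all $r\in\mathcal R$, and $M_{LD}$ is $\epsilon$-differentially private.*

*Proof.* Fix $r$ and drop it from the notation. Extend $i\mapsto b(x,i)$ linearly between consecutive integers, obtaining an odd, non-decreasing function $b_x$ on $\mathbb R$. Definition 4 says that
$$D(x)\ \text{ is the largest solution }\tau\text{ of }\ b_x(\tau)=u(x).\tag{1}$$
Indeed, $D(x)$ solves this equation and lies in an interval $[i,i+1)$ on which $b_x$ is strictly increasing.

We claim that, for all neighbors $x,y$ and all real $\tau$,
$$b_x(\tau+1)-b_y(\tau)\ \ge\ |u(x)-u(y)|.\tag{2}$$
The left side is linear between consecutive integers, so we may assume that $\tau$ is an integer. By oddness, both sides are unchanged when $(x,y,\tau)$ is replaced by $(y,x,-\tau-1)$, so we may assume that $\tau\ge0$. Then (A2) and (A1) give
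$$b_x(\tau+1)-b_y(\tau)=\delta(x,0)+\sum_{t=0}^{\tau-1}\bigl(\delta(x,t+1)-\delta(y,t)\bigr)\ \ge\ \delta(x,0)\ \ge\ |u(x)-u(y)|.$$

Now put $\tau=D(x)-1$ in (2). Since $b_x(D(x))=u(x)$,
$$b_y\bigl(D(x)-1\bigr)\ \le\ u(x)-|u(x)-u(y)|\ \le\ u(y).$$
By (1) and monotonicity, $b_y$ exceeds $u(y)$ everywhere to the right of $D(y)$. Hence $D(x)-1\le D(y)$. Exchanging $x$ and $y$ gives $|D(x)-D(y)|\le1$.

We finish with the usual argument of [8]. Between neighbors, every weight $\exp(\epsilon D/2)$ changes by a factor of at most $e^{\epsilon/2}$, and therefore so does the sum of the weights. Every output probability thus changes by a factor of at most $e^{\epsilon}$. ∎

*Example 2.* In Example 1, the left side of (2) equals $5,3,2,3$ at $\tau=-2,-1,0,1$, and the right side equals $2$. With $D(x)=1/2$, the proof evaluates $b_y(-1/2)=-3/2\le-1=u(y)$. It concludes that $D(y)\ge-1/2$, without ever finding the segment that contains $u(y)$.

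The proof allows some values $\delta(x,t,r)$ to be zero, in which case $b_x$ has a flat part and $D$ has a jump as a function of the utility. It also uses nothing about the neighbor relation except that it is symmetric and reflexive. It therefore applies unchanged to the addition or removal of a tuple, and to edge differential privacy.

### 3.5 Related Work

The mechanism and Theorem 1 are due to Farias et al. [5]. Later work uses the mechanism as a building block [6] and as a point of comparison [2]. We know of no proof of the theorem other than the original one. Below we compare our proof with it and with the closest arguments for other mechanisms.

#### 3.5.1 The Original Proof

The proof in [5] first splits on the sign of $u(x,r)$. It then confines $u(y,r)$ to three consecutive segments and treats each as a subcase. When the segment indices differ, it compares two fractions with different denominators. One subcase and the negative case are left to analogy and symmetry.

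The term-by-term comparison of partial sums in our proof already appears there, where it serves only to find the three segments. Our observation is that, once it is written as (2) for all real $\tau$, it gives the conclusion directly.

#### 3.5.2 Ladder Functions and Inverse Sensitivity

Conditions of the form (A1)–(A2) go back to the ladder functions of Zhang et al. [9]. They also underlie the approximate inverse sensitivity mechanisms of Asi and Duchi [1]. Both works use the nesting of partial sums to show that an integer-valued score has sensitivity $1$. The case of (2) with integer $\tau\ge0$ is this nesting, and we do not claim it as new.

Durfee [3] interpolates such scores linearly to release numeric values. The proof of his Theorem 1 uses a bound on the integer part of the score, a separate inequality between interpolation fractions, and three cases. His Lemmas 5.1 and 5.2 work under the analogue of (A1)–(A2), again treating the integer part first and the fractional part afterwards. They concern an unsigned distance, whereas local dampening needs a signed score.

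In our proof, (1) and (2) handle the integer part, the fractional part and the sign together. Reading an inequality through a monotone inverse, as we do with (1), is a standard device familiar from quantile functions.

## 4 Shifted Local Dampening Mechanism

Farias et al. [5] also study a variant that translates the utility before dampening it. In this section, $\mathcal R$ is finite and $0<\Delta u<\infty$. An admissible $\delta$ is *bounded* if $\delta(x,t,r)=\Delta u$ for all $t\ge n$.

**Definition 6** (Shifted Local Dampening Mechanism [5]). The output probabilities of $M^{+}_{SLD}$ are the limits, as $s\to+\infty$, of those of $M_{LD}$ run with utility $u-s$. The mechanism $M^{-}_{SLD}$ is defined in the same way with $s\to-\infty$.

### 4.1 Privacy Guarantee and Implementation

The limits have a closed form. A related expression occurs within a proof in the appendix of [5].

**Lemma 1.** *If $\delta$ is admissible and bounded, then the limits in Definition 6 exist, and $M^{\pm}_{SLD}$ returns $r$ with probability proportional to*
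$$\exp\left(\frac{\epsilon\,\bigl(u(x,r)\pm b(x,n,r)\bigr)}{2\Delta u}\right).$$

In particular, if $\delta$ does not depend on $r$, both shifted mechanisms coincide with $M_{EM}$.

**Theorem 2** ([5, Theorem 4]). *If $\delta$ is admissible and bounded, then $M^{+}_{SLD}$ and $M^{-}_{SLD}$ are $\epsilon$-differentially private.*

### 4.2 Accuracy Analysis

The error of a mechanism is the random variable
$$\mathcal E(\mathcal M,x)=\max_r u(x,r)-u(x,\mathcal M(x)).$$

**Definition 7** (Stability [5]). The function $\delta$ is *non-decreasing in the utility* if $u(x,r)\ge u(x,r')$ implies $\delta(x,t,r)\ge\delta(x,t,r')$ for all $t$. It is *non-increasing in the utility* if the reverse inequality on $\delta$ is implied. It is *stable* if it is admissible, bounded and of one of these two types.

We write $M_{SLD}$ for $M^{+}_{SLD}$ with the first type and for $M^{-}_{SLD}$ with the second.

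**Theorem 3** ([5, Corollary 2]). *If $\delta$ is stable, then for every database $x$:*

1. $\Pr[\mathcal E(M_{SLD},x)\ge\theta]\le\Pr[\mathcal E(M_{EM},x)\ge\theta]$ *for all* $\theta\ge0$;
2. $\mathbb E[\mathcal E(M_{SLD},x)]\le\mathbb E[\mathcal E(M_{EM},x)]$.

## 5 Conclusion

We showed that the privacy of local dampening follows from one linear inequality between the scales of neighboring databases. The proof uses admissibility only to make the scales monotone and to establish (2). Any other family of scales with these two properties is therefore private by the same argument. A natural direction for future work is to find such scales that are tighter, or cheaper to compute, than sums of local sensitivities.

## A Proofs

### A.1 Proof of Lemma 1

Fix $x$. By boundedness, the interpolated function $b(x,\cdot,r)$ has slope $\Delta u$ outside $[-n,n]$. If $s$ is so large that $u(x,r)-s<-b(x,n,r)$ for all $r$, then (1) gives
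$$D_{u-s,\delta}(x,r)=\frac{u(x,r)+b(x,n,r)}{\Delta u}-\frac{s}{\Delta u}-n.$$
If $s$ is so negative that $u(x,r)-s>b(x,n,r)$ for all $r$, then (1) gives
$$D_{u-s,\delta}(x,r)=\frac{u(x,r)-b(x,n,r)}{\Delta u}-\frac{s}{\Delta u}+n.$$
In both formulas, the last two terms do not depend on $r$ and cancel when the weights are normalized. The probabilities are therefore eventually constant in $s$, with the stated values. ∎

### A.2 Proof of Theorem 2

Subtracting a constant $s$ from $u$ does not affect (A1) or (A2). By Theorem 1, the inequality of Definition 1 holds for every fixed $s$. It is preserved in the limits, which exist by Lemma 1. ∎

### A.3 Proof of Theorem 3

This is the standard argument that a monotone likelihood ratio implies stochastic dominance. Fix $x$, and let $p(r)=\Pr[M_{EM}(x)=r]$. By Lemma 1, $M_{SLD}$ returns $r$ with probability proportional to $p(r)w(r)$, where
$$w(r)=\exp\bigl(\pm\epsilon\,b(x,n,r)/(2\Delta u)\bigr).$$
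Stability and the choice of sign give $w(r)\ge w(r')$ whenever $u(x,r)\ge u(x,r')$.

Let $A$ be the set of outputs with error at least $\theta$. If $A$ is empty, both probabilities in item 1 are zero. Otherwise, let $m=\max_{r\in A}w(r)$. Every output outside $A$ has higher utility than every output in $A$, so $w\le m$ on $A$ and $w\ge m$ outside $A$. Hence
$$\Pr[M_{SLD}(x)\in A]=\frac{\sum_{r\in A}p(r)w(r)}{\sum_{r\in A}p(r)w(r)+\sum_{r\notin A}p(r)w(r)}\le\frac{m\,p(A)}{m\,p(A)+m\,(1-p(A))}=p(A).$$
This proves item 1. Integrating over $\theta\ge0$ proves item 2. ∎
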